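# Symmetric Rayleigh–Ritz Extraction from Sketches Alone

Claude

*Autonomous unpublished manuscript*

**Abstract.** The sketched Rayleigh–Ritz (sRR) procedure turns a symmetric eigenvalue problem into a small nonsymmetric one, whose eigenvalues may be nonreal or defective. We show that symmetry can be recovered from the sketches $SX$ and $SAX$ alone. One Riccati equation and one Lyapunov equation, both of the order of the search subspace, produce a real symmetric definite pencil at the same order of cost as sRR. On every vector and at every real shift, this pencil agrees with the exact Rayleigh–Ritz pencil up to a small multiple of the residual, down to a tolerance $\tau$. The computed Ritz values are therefore real, the Ritz vectors are nearly orthonormal, and every accurate approximate eigenpair in the search subspace is detected. For an arbitrary embedding of small distortion $\varepsilon$, the multiple is $\mathcal O(\varepsilon\sqrt{\log(1/\tau)})$, regardless of dimensions and spectral gaps. The logarithm can be removed by a second Gaussian sketch, or by a deterministic iteration that works for every $\varepsilon<1$.

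## 1 Introduction

We study the extraction of approximate eigenpairs of a large symmetric matrix $A\in\mathbb R^{m\times m}$ from the span of a basis $X\in\mathbb R^{m\times n}$, where $n\ll m$. The Rayleigh–Ritz (RR) procedure does this by diagonalizing the pencil
$$
H-\theta G,\qquad H=X^\top AX,\qquad G=X^\top X .
$$
Forming it takes $\mathcal O(mn^2)$ operations. The sRR procedure of Nakatsukasa and Tropp [12] avoids this cost by using only $SX$ and $SAX$, where $S\in\mathbb R^{s\times m}$ is a sketching matrix with $s\ll m$.

The projected matrix $(SX)^\dagger SAX$ of sRR is, however, not symmetric. Its eigenvalues need not be real and its eigenvectors need not be orthogonal, which is called an inherent drawback in [12, section 6.8]. Liu and Liu [11] work around this difficulty with a real Schur decomposition in their sketched subspace iteration (sSI) and sketched TraceMIN (sTraceMIN). Fasi, Güttel, Liu and Liu [3] do the same for block Jacobi–Davidson. These methods stay in real arithmetic, but they carry Schur vectors in place of approximate eigenvectors. They need block reordering, special residuals and a final unsketched RR step.

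Grigori, Kressner, Shao and Simunec [4] recover the exact Ritz values in the randomized Arnoldi process. Their correction solves a least-squares problem with $m$ rows, so it returns to the original space. Shao [15] and Zhou and Tisseur [18] analyze the nonsymmetric projected problem under Gaussian sketches. The convergence results for sketched Jacobi–Davidson in [3, 5] assume a separation condition on that nonsymmetric problem.

We ask whether the loss of symmetry is forced by the sketched data. *Can a symmetric projected problem with the accuracy of sRR be computed from $SX$ and $SAX$ alone, at comparable cost?* To our knowledge, no such procedure was known.

We give three versions of one, summarized below. Here $\varepsilon$ is the distortion of $S$ on $\operatorname{span}\{X,AX\}$, $\tau$ is a relative tolerance, and $\ell\le2\log(3/\tau)$. The accuracy $\xi$ is defined in Section 2.3, and $\xi=0$ means exact RR. The costs exclude forming the sketches.

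| Method | Assumption | Accuracy $\xi$ | Cost |
|---|---|---|---|
| Direct (Theorem 4) | $\varepsilon\sqrt\ell\le 1/10$ | $8\varepsilon\sqrt\ell$ | $\mathcal O(sn^2)$ |
| Direct, with $s'\gtrsim n$ extra Gaussian rows (Theorem 6) | $\varepsilon\le1/5$ | $\mathcal O(\sqrt{n/s'})$ with high probability | $\mathcal O((s+s')n^2)$ |
| Iterative (Theorem 8) | $\varepsilon<\varepsilon_*<1$ | $2\varepsilon_*/(1-\varepsilon_*)$ | $\mathcal O(sn^2+n^{3.5}\log^2(n/\tau))$ |

No procedure that sees only $SX$ and $SAX$ can guarantee $\xi=o(\varepsilon)$. Symmetry can also improve accuracy. We give an example in which the real Schur procedure misses the smallest eigenvalue by an amount of order $1/n$, whereas the direct method finds it to within $\mathcal O(2^{-n})$ from the same data.

The construction draws on classical ideas. Spectral factorization through a Riccati equation is standard in control theory [8]. The matrix polynomial that we factor is a sketched version of the one defining Davies's second-order spectrum [2]. Averaging an inner product along a flow goes back to Sz.-Nagy [16]. Our contribution is their combination into an extraction procedure, together with the dimension-free error estimates.

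Section 2 fixes the notation and the notion of accuracy. Sections 3 and 4 describe the algorithms and their use in eigensolvers. The analysis is in Section 5, the example is in Section 6, and Section 7 concludes.

## 2 Preliminaries

### 2.1 Notation

We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_{\mathsf F}$ for the Frobenius norm, and $\kappa_2$ for the spectral condition number. A superscript $*$ denotes the conjugate transpose, and $\operatorname{Re}$ and $\operatorname{Im}$ act entrywise. We assume exact arithmetic. As usual, dense Schur and spectral decompositions of order $n$ are counted as $\mathcal O(n^3)$ operations.

### 2.2 Randomized Sketching

Let $\mathcal X=\operatorname{span}\{X\}$ and $\mathcal K=\operatorname{span}\{X,AX\}$. We assume that $AX\ne0$ and that, for some $0<\varepsilon<1$,
$$
(1-\varepsilon)\|Su\|^2\le\|u\|^2\le(1+\varepsilon)\|Su\|^2,\qquad u\in\mathcal K. \tag{1}
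$$
An $\varepsilon$-subspace embedding in the usual sense satisfies (1) after division by $\sqrt{1-\varepsilon^2}$. For $u,v$ in the complex span of $\mathcal K$, (1) gives
$$
|v^*u-(Sv)^*(Su)|\le\varepsilon\|Su\|\|Sv\|. \tag{2}
$$
We take $X$ to be sketch-orthonormal, meaning that $SX$ has orthonormal columns. This is arranged by a QR factorization of $SX$. Set
$$
\widetilde X=SX,\quad \widetilde F=SAX,\quad T=\widetilde X^\top\widetilde F,\quad R=AX-XT,\quad \widetilde R=SR .
$$
Thus $T$ is the projected matrix of sRR, and $\widetilde X^\top\widetilde R=0$.

### 2.3 Approximate Ritz Bases

Fix $0<\tau\le1/2$ and put $\mu=\tau\|\widetilde F\|$. We measure residuals, with a floor at level $\mu$, by
$$
\rho(\theta,x)^2=\|(A-\theta I)x\|^2+\mu^2\|x\|^2,\qquad
\widetilde\rho(\theta,c)^2=\|(\widetilde F-\theta\widetilde X)c\|^2+\mu^2\|c\|^2 .
$$
Let $Y=[y_1,\dots,y_n]$ be a real basis of $\mathcal X$, and let $\Theta=\operatorname{diag}(\theta_1,\dots,\theta_n)$ be real. We call $(Y,\Theta)$ a **$\xi$-Ritz basis** if
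$$
\|(\Theta-\theta I)b-Y^\top(A-\theta I)Yb\|\le\xi\,\rho(\theta,Yb),\qquad \theta\in\mathbb R,\ b\in\mathbb R^n. \tag{3}
$$
For $\xi=0$, this says that $Y^\top Y=I$ and $Y^\top AY=\Theta$.

Such bases come from symmetric pencils. Suppose that $\widehat H$ and $\widehat G$ are real symmetric, that $\widehat G\succeq\omega I$ with $\omega>0$, and that
$$
\|(\widehat H-\theta\widehat G)c-(H-\theta G)c\|\le\zeta\,\widetilde\rho(\theta,c),\qquad\theta\in\mathbb R,\ c\in\mathbb R^n. \tag{4}
$$
Choose a real $Z$ with $Z^\top\widehat GZ=I$ and $Z^\top\widehat HZ=\Theta$ diagonal. Then $\|Z\|\le\omega^{-1/2}$, and (1) gives $\widetilde\rho(\theta,c)\le\rho(\theta,Xc)/\sqrt{1-\varepsilon}$. Taking $c=Zb$ and multiplying by $Z^\top$ shows that $(XZ,\Theta)$ is a $\xi$-Ritz basis with
$$
\xi=\frac{\zeta}{\sqrt{\omega(1-\varepsilon)}}. \tag{5}
$$

By (2), the sRR pencil $T-\theta I$ satisfies (4) with $\zeta=\varepsilon$. The task is to make it symmetric while keeping (4). Replacing $T$ by its symmetric part does not achieve this. If $\mathcal X$ is invariant, the eigenvalues of $T$ are exact, but those of its symmetric part differ from them unless $T=T^\top$, because
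$$
\operatorname{tr}\bigl(\tfrac14(T+T^\top)^2\bigr)-\operatorname{tr}(T^2)=\tfrac14\|T-T^\top\|_{\mathsf F}^2 .
$$

## 3 Symmetric Sketched Rayleigh–Ritz

### 3.1 Symmetrization via a Riccati Equation

For any square complex matrix $C$ and any $Q\succ0$, the equation $C^*\Gamma+\Gamma C-\Gamma^2+Q=0$ has a unique Hermitian positive definite solution [8]. Taking $C=-iT$, we define $\Gamma\succ0$ by
$$
\Gamma^2+i(\Gamma T-T^\top\Gamma)=Q,\qquad Q=\widetilde R^\top\widetilde R+\mu^2I. \tag{6}
$$
Put
$$
M=\Gamma+iT,\qquad P=(\Gamma^2+Q)^{1/2},\qquad D=XM-iAX=X\Gamma-iR .
$$
Equation (6) is equivalent to
$$
M^*\Gamma+\Gamma M=P^2. \tag{7}
$$
Hence the eigenvalues of $M$ have positive real parts, and Lyapunov equations with coefficient $M$ are uniquely solvable.

Since $X^\top D=GM-iH$ and $H$ is symmetric,
$$
M^*G+GM=X^\top D+(X^\top D)^*,\qquad H=-i(GM-X^\top D). \tag{8}
$$
The single matrix $X^\top D$ therefore determines the whole RR pencil. Moreover, substituting *any* estimate $N$ for $X^\top D$ in (8) yields a Hermitian pencil. The choice (6) makes $Dc$ small whenever $Xc$ is a good approximate eigenvector, whatever its eigenvalue (Lemma 2).

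The natural estimate is $N=(SX)^\top SD=\Gamma$. Alternatively, $N$ can be formed with a second sketch. Algorithm 1 covers both choices.

> **Algorithm 1** (Symmetric sketched Rayleigh–Ritz procedure)
>
> **Input:** $\widetilde X$, $\widetilde F$ and $\tau$; optionally $S'X$ and $S'AX$ for a second sketch $S'$.
>
> **Output:** Real $Z$ and real diagonal $\Theta$. The Ritz vectors are the columns of $Y=XZ$.
>
> 1. Form $T=\widetilde X^\top\widetilde F$ and $\widetilde R=\widetilde F-\widetilde XT$.
> 2. Solve (6) for $\Gamma\succ0$, and set $M=\Gamma+iT$.
> 3. Set $N=\Gamma$, or $N=(S'X)^\top(S'XM-iS'AX)$ if $S'$ is given.
> 4. Solve $M^*W+WM=N+N^*$.
> 5. Set $\widehat G=\operatorname{Re}W$ and $\widehat H=\operatorname{Im}(WM-N)$.
> 6. Compute $Z$ and $\Theta$ with $Z^\top\widehat GZ=I$ and $Z^\top\widehat HZ=\Theta$.

By Step 4, both $W$ and $-i(WM-N)$ are Hermitian. Their real parts $\widehat G$ and $\widehat H$ are thus symmetric. When $N=\Gamma$, we also have
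$$
W=2\int_0^\infty e^{-tM^*}\Gamma e^{-tM}\,dt\succ0 ,
$$
so the one-sketch algorithm is well defined even if (1) fails. If $T$ is already symmetric, it returns $\widehat G=I$ and $\widehat H=T$.

### 3.2 Symmetrization via Reweighting

The second approach changes the sketched inner product itself. Extend $X$ to a sketch-orthonormal basis $U$ of $\mathcal K$, and write $AX=U\left[\begin{smallmatrix}T\\B\end{smallmatrix}\right]$. The matrix $B$ has at most $n$ rows and is obtained from a rank-revealing QR factorization of $\widetilde R$. For $\nu\ge0$, define
$$
J=\begin{bmatrix}I_n\\0\\0\end{bmatrix},\qquad
K_\nu=\begin{bmatrix}T\\B\\\nu I_n\end{bmatrix},\qquad
\mathcal L_\nu=\{\Omega\text{ real symmetric}:J^\top\Omega K_\nu=K_\nu^\top\Omega J\}.
$$
The unknown matrix $\Omega_\star=\operatorname{diag}(U^\top U,I_n)$ satisfies
$$
J^\top\Omega_\star J=G,\qquad J^\top\Omega_\star K_\nu=H,\qquad\|\Omega_\star-I\|\le\varepsilon .
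$$
Consequently, for $\varepsilon\le\varepsilon_*<1$, the convex problem
$$
\text{find }\Omega\in\mathcal L_\mu\text{ with }\|\Omega-I\|\le\varepsilon_* \tag{9}
$$
is feasible, and it involves only sketched data.

Given a solution, set $\widehat G=J^\top\Omega J$ and $\widehat H=J^\top\Omega K_\mu$. The error in (4) is $J^\top(\Omega-\Omega_\star)(K_\mu-\theta J)c$, and $\|(K_\mu-\theta J)c\|=\widetilde\rho(\theta,c)$. So (4) holds with $\zeta=2\varepsilon_*$ and $\omega=1-\varepsilon_*$, and (5) gives a $\xi$-Ritz basis with
$$
\xi=\frac{2\varepsilon_*}{1-\varepsilon_*}. \tag{10}
$$
This argument also allows $\mu=0$. However, (9) is a semidefinite program with of order $n^2$ unknowns, for which one dense interior-point step takes of order $n^6$ operations. Section 5.4 gives a faster solver.

## 4 Implementation Details

### 4.1 Computational Cost

Equation (6) is solved by a Schur decomposition of order $2n$ [9], and Step 4 by the Bartels–Stewart algorithm [1]. Algorithm 1 therefore takes $\mathcal O(sn^2)$ operations, plus $\mathcal O(s'n^2)$ if $S'$ has $s'$ rows. The matrix $D$ is never formed, and no complex vector of length $m$ occurs.

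### 4.2 Use in Eigensolvers

Algorithm 1 can replace the real Schur step in sSI and sTraceMIN. It only changes the basis of the current search subspace. Its output $Z$ can be merged with the whitening factor as in [11, section 4.3], so the leading cost of $2mn^2$ operations per iteration is unchanged. Since $Z$ is not orthogonal, the projector of sTraceMIN should be written as $I-Y(SY)^\dagger S$.

Selecting the wanted pairs now amounts to sorting real numbers. Given $AY$, the true residual $AY-Y\Theta$ costs $\mathcal O(mn)$ operations. Convergence can thus be tested column by column in the original space.

Our theorems concern a single extraction. Condition (1) holds with high probability for a standard random sketch of sufficient size drawn independently of $\mathcal X$. No fixed sketch satisfies it for all search subspaces at once [11, Proposition 3].

## 5 Accuracy Analysis

The analysis has four parts.

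1. Section 5.1 derives the consequences of (3) for eigenvalues and eigenvectors.
2. Section 5.2 proves (3) for Algorithm 1 with one arbitrary embedding.
3. Section 5.3 removes the dependence on $\tau$ by means of a second sketch.
4. Section 5.4 solves (9) efficiently for every $\varepsilon<1$.

### 5.1 Properties of Approximate Ritz Bases

**Theorem 1** (Extraction guarantees). *Let $(Y,\Theta)$ be a $\xi$-Ritz basis, and put $\alpha=1+\xi$ and $\beta=1+2\xi$.*

*(a) The singular values of $Y$ lie in $[1/\alpha,\alpha]$, and $\|Y^\top(Ay_j-\theta_jy_j)\|\le\xi\rho(\theta_j,y_j)$ for every $j$.*

*(b) For any orthonormal $x_1,\dots,x_k\in\mathcal X$ and real numbers $\lambda_1,\dots,\lambda_k$, there are distinct indices $j_1,\dots,j_k$ such that*
$$
|\theta_{j_l}-\lambda_l|\le\sqrt k\,\alpha\beta\,\rho(\lambda_l,x_l),\qquad 1\le l\le k .
$$
*If the $(\lambda_l,x_l)$ are standard Ritz pairs, then $\beta$ can be replaced by $\xi$.*

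*(c) Let $Av=\lambda v$ with $\|v\|=1$, and let $d=\operatorname{dist}(v,\mathcal X)$. For $g>0$, let $\mathcal Y_g$ be the span of those $y_j$ with $|\theta_j-\lambda|<g$. Then*
$$
\operatorname{dist}(v,\mathcal Y_g)^2\le d^2+\frac{\alpha^2\beta^2}{g^2}\bigl(\|A-\lambda I\|^2d^2+\mu^2\bigr).
$$

*Proof.* Dividing (3) by $|\theta|$ and letting $\theta\to\infty$ gives $\|(I-Y^\top Y)b\|\le\xi\|Yb\|$. Each singular value $\sigma$ of $Y$ therefore satisfies $|\sigma-1/\sigma|\le\xi$, which proves the first claim in (a). The second is (3) with $b=e_j$ and $\theta=\theta_j$.

For $x=Yb$ and real $\lambda$, (3) and (a) yield
$$
\|(\Theta-\lambda I)b\|\le\|Y^\top(A-\lambda I)x\|+\xi\rho(\lambda,x)\le\beta\rho(\lambda,x). \tag{11}
$$
For a standard Ritz pair, $Y^\top(A-\lambda I)x=0$, so (11) holds with $\xi$ in place of $\beta$.

For (b), write $x_l=Yb_l$. Call $j$ admissible for $l$ if $\theta_j$ satisfies the stated inequality. If distinct admissible indices cannot be chosen, Hall's theorem gives a set $\mathcal I$ whose admissible indices form a set $\mathcal J$ with $|\mathcal J|<|\mathcal I|$. Some combination $b=\sum_{l\in\mathcal I}a_lb_l$ with $\sum a_l^2=1$ then vanishes on $\mathcal J$. By (11), the part of each such $b_l$ outside $\mathcal J$ has norm less than $1/(\sqrt k\alpha)$. Hence $\|b\|<1/\alpha$, contradicting $\|Yb\|=1$.

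For (c), let $x=Yb$ be the orthogonal projection of $v$ onto $\mathcal X$. Then $\rho(\lambda,x)^2\le\|A-\lambda I\|^2d^2+\mu^2$. By (11) and (a), $\operatorname{dist}(x,\mathcal Y_g)\le\alpha\beta\rho(\lambda,x)/g$. Pythagoras' theorem completes the proof. ∎

Part (b) needs no separation assumption, and each error depends only on its own residual. Part (c) is the analogue of the classical bound for symmetric RR [14, chapter 4]. It involves only distances between real numbers, whereas the bound in [3, Lemma 3] involves the separation of a nonnormal Schur factor.

*Remark (A lower bound).* Take $m=2$, $n=1$ and $X=e_1$. Choose symmetric matrices $A_\pm$ with $A_\pm e_1=(\pm\varepsilon,\sqrt{1-\varepsilon^2})^\top$, and let $S_\pm=[e_1,A_\pm e_1]^{-1}$. Both instances satisfy (1) and have the same sketches. If one output $(ze_1,\theta_1)$ satisfies (3) for both, then $|\theta_1\mp\varepsilon z^2|\le\xi|z|\sqrt{1+\tau^2}$. Since $|z|\ge1/(1+\xi)$, we get $\xi(1+\xi)\ge\varepsilon/\sqrt{1+\tau^2}$. An error of order $\varepsilon$ is thus unavoidable.

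### 5.2 Accuracy with One Sketch

We first show that $M$ encodes the sketched residuals at all real shifts. Define
$$
\ell=\log\bigl(2+\kappa_2(\Gamma)\bigr).
$$

**Lemma 2** (Properties of the Riccati solution). *For all $\theta\in\mathbb R$ and $c\in\mathbb C^n$,*
$$
\|(M-i\theta I)c\|=\widetilde\rho(\theta,c),\qquad \|SDc\|\le\|Pc\|\le2\widetilde\rho(\theta,c). \tag{12}
$$
*Moreover, $1<\ell\le2\log(3/\tau)$.*

*Proof.* By (6) and $\widetilde X^\top\widetilde R=0$,
$$
(M-i\theta I)^*(M-i\theta I)=Q+(T-\theta I)^\top(T-\theta I)
=(\widetilde F-\theta\widetilde X)^\top(\widetilde F-\theta\widetilde X)+\mu^2I,
$$
which is the first identity. Next, $\|SDc\|^2=\|\Gamma c\|^2+\|\widetilde Rc\|^2\le\|Pc\|^2$. Equation (7) gives
$$
\|Pc\|^2=2\operatorname{Re}\bigl(c^*\Gamma(M-i\theta I)c\bigr)\le2\|\Gamma c\|\,\widetilde\rho(\theta,c),
$$
and (12) follows because $\|\Gamma c\|\le\|Pc\|$.

Apply the last display with $\theta=0$ to a unit eigenvector of $\Gamma$ with eigenvalue $\gamma$. It gives $\gamma^2+\mu^2\le2\gamma\|M\|$, so $\mu^2/(2\|M\|)\le\gamma\le2\|M\|$. Since $\|M\|^2=\|\widetilde F\|^2+\mu^2$, we obtain $3\le2+\kappa_2(\Gamma)\le6+4/\tau^2\le9/\tau^2$. ∎

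For either choice of $N$, define
$$
E=X^\top D-N,\qquad\Delta=G-W .
$$
Subtracting Step 4 from (8) gives
$$
M^*\Delta+\Delta M=E+E^*. \tag{13}
$$

**Lemma 3** (Error of the computed pencil). *Suppose that $\|Ec\|\le e\|Pc\|$ for all $c\in\mathbb C^n$, and that $\omega=\lambda_{\min}(W)>0$. Then Algorithm 1 returns a $\xi$-Ritz basis with*
$$
\xi=\frac{\|\Delta\|+2e}{\sqrt{\omega(1-\varepsilon)}} .
$$

*Proof.* By (8),
$$
(H-\theta G)-\bigl(-i(WM-N)-\theta W\bigr)=-i\bigl(\Delta(M-i\theta I)-E\bigr).
$$
Apply this to a real vector $c$ and take real parts. Lemma 2 then gives (4) with $\zeta=\|\Delta\|+2e$. Since $\operatorname{Re}W\succeq\omega I$, the claim follows from (5). ∎

It remains to bound $\Delta$. The Lyapunov operator in (13) becomes nearly singular as Ritz vectors converge, so the norm of its inverse gives no useful bound. We instead follow the decay of $e^{-tM}$ in two quadratic forms.

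**Theorem 4** (Symmetrization of an arbitrary embedding). *Suppose that (1) holds and that $\varepsilon\sqrt\ell\le1/10$. Then Algorithm 1 with $N=\Gamma$ returns a $\xi$-Ritz basis with $\xi=8\varepsilon\sqrt\ell$.*

*Proof.* Put $\eta=\varepsilon\sqrt\ell$, so that $\varepsilon\le\eta\le1/10$. Here $E=X^\top D-(SX)^\top SD$, and (2) and (12) give
$$
\|Ec\|\le\varepsilon\|Pc\|,\qquad c\in\mathbb C^n. \tag{14}
$$
Let $\omega=\lambda_{\min}(W)>0$, and let $\gamma_{\min},\gamma_{\max}$ be the extreme eigenvalues of $\Gamma$. For $c\in\mathbb C^n$, set
$$
c_t=e^{-tM}c,\qquad w(t)=c_t^*Wc_t,\qquad v(t)=c_t^*\Gamma c_t .
$$
These quantities decay exponentially. Step 4 and (7) give
$$
w'=-2v,\qquad v'=-\|Pc_t\|^2 .
$$
In particular, $w$ is nonincreasing.

Let $a=\omega/(2\gamma_{\max})$. Integrating by parts and using $v(0)\le\gamma_{\max}w(0)/\omega$, we find
$$
\int_0^\infty(t+a)\|Pc_t\|^2dt=\frac{w(0)}2+a\,v(0)\le w(0). \tag{15}
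$$
Let $b=\omega/(2\gamma_{\min})$. The function $\|c_t\|^2$ is at most $w(0)/\omega$. Its integral is at most $\gamma_{\min}^{-1}\int_0^\infty v\,dt=b\,w(0)/\omega$. Since $1/(t+a)$ is decreasing, these two bounds imply
$$
\int_0^\infty\frac{\|c_t\|^2}{t+a}\,dt\le\frac{w(0)}\omega\int_0^b\frac{dt}{t+a}
=\frac{w(0)}\omega\log\bigl(1+\kappa_2(\Gamma)\bigr)\le\frac{w(0)\,\ell}\omega. \tag{16}
$$
By (13), $c^*\Delta c=2\operatorname{Re}\int_0^\infty c_t^*Ec_t\,dt$. Combining (14)–(16) with the Cauchy–Schwarz inequality yields
$$
|c^*\Delta c|\le2\varepsilon\int_0^\infty\|c_t\|\|Pc_t\|\,dt\le\frac{2\eta}{\sqrt\omega}\,c^*Wc. \tag{17}
$$

We now bound $\omega$ from below. By (1), $\|G-I\|\le\varepsilon$. For a unit eigenvector $c$ of $W$ with eigenvalue $\omega$, (17) gives
$$
0.9\le c^*Gc\le\omega+0.2\sqrt\omega ,
$$
so $\sqrt\omega\ge4/5$. Hence, for every $c$,
$$
|c^*\Delta c|\le\tfrac52\eta\,c^*Wc\le\tfrac14c^*Wc .
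$$
Since $W=G-\Delta$, it follows that $\|W\|\le\frac43\|G\|\le\frac{22}{15}$, and then that $\|\Delta\|\le4\eta$. Lemma 3 with $e=\varepsilon$ gives an accuracy of at most $6\eta/(0.8\sqrt{0.9})\le8\eta$. ∎

### 5.3 Accuracy with Two Sketches

In the Frobenius norm, the relevant Lyapunov estimate has no logarithmic factor.

**Lemma 5** (A dimension-free Lyapunov estimate). *If (1) holds with $\varepsilon\le1/5$, then every Hermitian $\Psi$ satisfies*
$$
\|P\Psi\|_{\mathsf F}\le6\,\|M\Psi+\Psi M^*\|_{\mathsf F}.
$$

*Proof.* Put $h=\|P\Psi\|_{\mathsf F}$, so that $\|\Gamma\Psi\|_{\mathsf F}\le h$. By (7),
$$
\operatorname{Re}\operatorname{tr}(G\Psi\Gamma M\Psi)=\tfrac12\operatorname{tr}(P^2\Psi G\Psi)\ge\tfrac12(1-\varepsilon)h^2 .
$$
By (8), $GM=\Gamma+E_0+iH$, where $E_0=X^\top D-\Gamma$. As in (14), $\|E_0\Psi\|_{\mathsf F}\le\varepsilon h$. Since $\operatorname{tr}(\Gamma\Psi\Gamma\Psi)\ge0$ and $\operatorname{tr}(H\Psi\Gamma\Psi)$ is real,
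$$
\operatorname{Re}\operatorname{tr}(G\Psi\Gamma\Psi M^*)=\operatorname{Re}\operatorname{tr}(GM\Psi\Gamma\Psi)\ge-\|E_0\Psi\|_{\mathsf F}\|\Gamma\Psi\|_{\mathsf F}\ge-\varepsilon h^2 .
$$
Adding the two inequalities and using $\|G\Psi\Gamma\|_{\mathsf F}\le(1+\varepsilon)h$, we obtain
$$
\tfrac12(1-3\varepsilon)h^2\le(1+\varepsilon)h\,\|M\Psi+\Psi M^*\|_{\mathsf F}.
$$
For $\varepsilon\le1/5$, this proves the claim. ∎

An independent sketch converts this estimate into a spectral-norm bound on $\Delta$.

**Theorem 6** (Symmetrization with a second Gaussian sketch). *Suppose that (1) holds with $\varepsilon\le1/5$, and let $0<\xi,\delta<1$. Let $S'\in\mathbb R^{s'\times m}$ have independent $\mathcal N(0,1/s')$ entries and be independent of $A$, $X$ and $S$. There is an absolute constant $C$ such that, if*
$$
s'\ge C\xi^{-2}\bigl(n+\log(1/\delta)\bigr),
$$
*then Algorithm 1 with the second sketch $S'$ returns a $\xi$-Ritz basis with probability at least $1-\delta$.*

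*Proof.* Condition on $A$, $X$ and $S$, so that $M$, $P$ and $D$ are fixed. Put $q=\sqrt{(n+\log(1/\delta))/s'}$, which we may assume is at most $1$. Below, $C_1,C_2,C_3$ are absolute constants. We have
$$
E=X^\top(I-S'^\top S')D .
$$
Let $V$ be an orthonormal basis of $\mathcal K$, which has at most $2n$ columns. By [17, Theorem 4.6.1], $\|I-(S'V)^\top S'V\|\le C_1q$ with probability at least $1-\delta/2$. On this event, (1) and (12) give $\|Ec\|\le1.2\,C_1q\|Pc\|$ for all $c$.

Now fix a unit vector $c\in\mathbb C^n$, and let $\Psi$ solve $M\Psi+\Psi M^*=cc^*$. By (13),
$$
c^*\Delta c=2\operatorname{Re}\operatorname{tr}(E\Psi)=\operatorname{tr}\bigl((I-S'^\top S')\Phi\bigr),\qquad\Phi=2\operatorname{Re}(D\Psi X^\top).
$$
The matrix $\Phi$ does not depend on $S'$. By (1), (12) and Lemma 5,
$$
\|\Phi\|_{\mathsf F}\le2(1+\varepsilon)\|P\Psi\|_{\mathsf F}\le15 .
$$
Thus $c^*\Delta c$ is a centered quadratic form in independent standard Gaussian variables. Its matrix has Frobenius norm at most $15/\sqrt{s'}$ and spectral norm at most $15/s'$. The Hanson–Wright inequality [17, Theorem 6.2.1] gives
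$$
\mathbb P\{|c^*\Delta c|>t\}\le2\exp\bigl(-s'\min\{t^2,t\}/C_2\bigr).
$$
The unit sphere of $\mathbb C^n$ has a $1/4$-net with at most $9^{2n}$ points. Since $\Delta$ is Hermitian, $\|\Delta\|$ is at most twice the maximum of $|c^*\Delta c|$ over this net. A union bound gives $\|\Delta\|\le C_3q$ with probability at least $1-\delta/2$.

For large enough $C$, we then have $\lambda_{\min}(W)\ge4/5-C_3q\ge1/2$, and Lemma 3 gives an accuracy of at most $\xi$. ∎

With two Gaussian sketches, the total number of rows is therefore of the same order as for an ordinary Gaussian $\xi$-embedding of $\mathcal K$. It does not depend on $\tau$.

### 5.4 Arbitrary Distortion

We return to (9). For a real matrix $K$ of the same size as $J$, define the map on Hermitian matrices
$$
\mathcal C_K(\Psi)=i(K\Psi J^\top-J\Psi K^\top).
$$
In the Frobenius inner product, the orthogonal complement of its range consists of the Hermitian $\Omega$ with $J^\top\Omega K=K^\top\Omega J$. This set is closed under complex conjugation. The orthogonal projection $\Pi_\nu$ of a real symmetric matrix onto $\mathcal L_\nu$ is therefore the residual of a least-squares problem for $\mathcal C_{K_\nu}$. The Riccati equation supplies a preconditioner for such problems.

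**Lemma 7** (A Lyapunov preconditioner). *Let $K=\left[\begin{smallmatrix}T_0\\B_0\end{smallmatrix}\right]$ be real, where $T_0$ is symmetric and $B_0$ has full column rank. Let $\Gamma_0\succ0$ solve (6) with $T_0$ and $B_0^\top B_0$ in place of $T$ and $Q$, and put $M_0=\Gamma_0+iT_0$. Then every Hermitian $\Psi$ satisfies*
$$
\|\mathcal C_K(\Psi)\|_{\mathsf F}\le\|M_0\Psi+\Psi M_0^*\|_{\mathsf F}\le3\|\mathcal C_K(\Psi)\|_{\mathsf F}.
$$

*Proof.* Set $\Upsilon=i(T_0\Psi-\Psi T_0)$, $d=\|\Upsilon\|_{\mathsf F}$, $b=\|B_0\Psi\|_{\mathsf F}$ and $g=\|\Gamma_0\Psi\|_{\mathsf F}$. Then $\|\mathcal C_K(\Psi)\|_{\mathsf F}^2=d^2+2b^2$. The Riccati equation gives
$$
\operatorname{tr}\bigl(\Upsilon(\Gamma_0\Psi+\Psi\Gamma_0)\bigr)=\operatorname{tr}\bigl(i(\Gamma_0T_0-T_0\Gamma_0)\Psi^2\bigr)=b^2-g^2 .
$$
Hence $g^2\le b^2+2dg$, so $g\le d+\sqrt{d^2+b^2}\le2\|\mathcal C_K(\Psi)\|_{\mathsf F}$. Since $M_0\Psi+\Psi M_0^*=\Upsilon+\Gamma_0\Psi+\Psi\Gamma_0$, the same identity gives
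$$
\|M_0\Psi+\Psi M_0^*\|_{\mathsf F}^2=d^2+2b^2+2\operatorname{tr}(\Gamma_0\Psi\Gamma_0\Psi).
$$
The last trace lies in $[0,g^2]$, which proves both bounds. ∎

Lemma 7 needs a pencil that is already symmetric. We provide one by solving (9) along a decreasing sequence of regularization levels, with each solution preconditioning the next problem. This kind of continuation is known from spectral sparsification [7]; see [6] for other structured spectral approximation problems.

**Theorem 8** (Symmetrization at any distortion). *Suppose that (1) holds for a given $\varepsilon$, and let $\varepsilon<\varepsilon_*<1$. A solution of (9), and hence a $\xi$-Ritz basis with $\xi=2\varepsilon_*/(1-\varepsilon_*)$, can be computed deterministically from $\widetilde X$ and $\widetilde F$ in*
$$
\mathcal O\bigl(sn^2+n^{3.5}\log^2(n/\tau)\bigr)
$$
*operations. The implied constant depends only on $\varepsilon$ and $\varepsilon_*$.*

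*Proof.* For $\nu=2^j\mu$, with $j=\lceil\log_2(1/\tau)\rceil,\dots,1,0$, we compute $\Omega_\nu\in\mathcal L_\nu$ such that $\|\Omega_\nu-I\|\le\varepsilon_*$. We use the identity
$$
\|\mathcal C_{K_\nu}(\Psi)\|_{\mathsf F}^2=\|\mathcal C_{K_0}(\Psi)\|_{\mathsf F}^2+2\nu^2\|\Psi\|_{\mathsf F}^2. \tag{18}
$$

*Applying $\Pi_\nu$.* At the first level, $\nu\ge\|K_0\|$, so (18) bounds the condition number of $\mathcal C_{K_\nu}$ by $\sqrt3$.

At a later level, factor $\Omega_{2\nu}=V^\top V$ with $V$ upper triangular, and let $V_1$ be the leading $n\times n$ block of $V$. Put $K=VK_{2\nu}V_1^{-1}$. Since $VJ=JV_1$, the top block of $K$ equals $V_1^{-\top}(J^\top\Omega_{2\nu}K_{2\nu})V_1^{-1}$, which is symmetric. The remaining block has full column rank, and
$$
\mathcal C_K(V_1\Psi V_1^\top)=V\,\mathcal C_{K_{2\nu}}(\Psi)\,V^\top .
$$
With $M_0$ from Lemma 7, define $\mathcal M(\Psi)=M_0V_1\Psi V_1^\top+V_1\Psi V_1^\top M_0^*$. By Lemma 7 and (18), the condition number of $\mathcal C_{K_\nu}\mathcal M^{-1}$ is at most
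$$
6\kappa_2(\Omega_{2\nu})\le\frac{6(1+\varepsilon_*)}{1-\varepsilon_*}.
$$
At every level, LSQR [13] therefore converges geometrically at a rate bounded in terms of $\varepsilon_*$. Each step costs $\mathcal O(n^3)$ operations. Taking the real part of the result does not increase its error. For inputs of Frobenius norm $\mathcal O(\sqrt n)$, we can thus apply $\Pi_\nu$ with Frobenius error $e$ in $\mathcal O(n^3\log(n/e))$ operations.

*Enforcing the norm bound.* Let $\Pi$ be the Frobenius projection onto the convex set $\mathcal B$ of real symmetric matrices with $\|\Omega-I\|\le\varepsilon$. It is computed by clipping eigenvalues. The map $\mathcal T=(2\Pi-\mathrm{id})(2\Pi_\nu-\mathrm{id})$ is nonexpansive and fixes $\Omega_\star$. Run Halpern's iteration
$$
\Xi_0=I,\qquad\Xi_{k+1}=\frac{I+(k+1)\mathcal T(\Xi_k)}{k+2}.
$$
The iterates stay within $\|I-\Omega_\star\|_{\mathsf F}\le\sqrt{2n}$ of $\Omega_\star$. For a nonexpansive map on a Hilbert space, Lieder [10] bounds the fixed-point residual of this iteration by $2/(k+1)$ times the initial distance to a fixed point. Here this reads
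$$
\|\Xi_k-\mathcal T(\Xi_k)\|_{\mathsf F}\le\frac{2\sqrt{2n}}{k+1}.
$$
Since $\Xi-\mathcal T(\Xi)=2\bigl(\Pi_\nu\Xi-\Pi(2\Pi_\nu\Xi-\Xi)\bigr)$, the matrix $\Pi_\nu\Xi_k$ is within $(\varepsilon_*-\varepsilon)/2$ of $\mathcal B$ after $k=\mathcal O(\sqrt n)$ steps.

*Accounting for inexact projections.* Suppose that each application of $\Pi_\nu$ has error at most $e$. By nonexpansiveness, the computed matrix $\Omega'$ is within $e'=(2k+1)e$ of the exact $\Pi_\nu\Xi_k$. The skew-symmetric part $\Lambda$ of $J^\top\Omega'K_\nu$ then has norm at most $e'\|K_\nu\|$.

Subtract $\Lambda/\nu$ from the $(1,3)$ block of $\Omega'$, and its transpose from the $(3,1)$ block. The result $\Omega_\nu$ lies exactly in $\mathcal L_\nu$, and the change has norm at most $e'(1+1/\tau)$. If $e$ is a small enough multiple of $\tau/\sqrt n$, then $\|\Omega_\nu-I\|\le\varepsilon_*$.

There are $\mathcal O(\log(1/\tau))$ levels. Each uses $\mathcal O(\sqrt n)$ projections of cost $\mathcal O(n^3\log(n/\tau))$. The accuracy follows from (10). ∎

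## 6 Comparison with Real Schur Extraction

The real Schur formulation has the same eigenvalues as sRR. The next example shows that (1) gives these eigenvalues no dimension-free guarantee like Theorem 1(b), even for the smallest eigenvalue of a well-conditioned positive definite matrix.

**Proposition 9** (An eigenvalue missed by sRR). *For every $n\ge2$ and $0<\varepsilon<1$, there are $A$, $X$ and $S$ satisfying (1), with $I\preceq A\preceq4I$, such that the following hold with $a=\varepsilon/4$.*

1. *The two smallest eigenvalues of $A$ satisfy $\lambda_1\le1+4^{1-n}a^2$ and $\lambda_2\ge1+a^2/3$.*
2. *Some unit vector $x\in\mathcal X$ satisfies $\|(A-I)x\|\le2^{-n}$.*
3. *Every eigenvalue of $T$ equals $1+a^2$.*

*Proof.* Let $\Sigma$ be the $n\times n$ matrix with ones on its first superdiagonal and zeros elsewhere, and put $C=I-2\Sigma$. Define
$$
A=I+\begin{bmatrix}a^2C^\top C&aC^\top\\aC&2I\end{bmatrix},\qquad
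X=\begin{bmatrix}I\\0\end{bmatrix},\qquad
S^\top S=\begin{bmatrix}I&2a\Sigma^\top\\2a\Sigma&I\end{bmatrix}.
$$
The eigenvalues of $S^\top S$ lie in $[1-\varepsilon/2,1+\varepsilon/2]$, which implies (1). The basis $X$ is sketch-orthonormal, and
$$
T=I+a^2(C^\top+2\Sigma^\top)C=I+a^2C .
$$
This proves the third claim.

The vector $c=(1,\tfrac12,\dots,2^{1-n})^\top$ has $\|c\|\ge1$ and $\|Cc\|=2^{1-n}$. Since $\|C\|\le3$, the unit vector $x=Xc/\|c\|$ satisfies
$$
\|(A-I)x\|\le a\sqrt{1+9a^2}\,2^{1-n}\le2^{-n}.
$$

Finally, an SVD of $aC$ splits $A-I$ into blocks $\left[\begin{smallmatrix}\sigma^2&\sigma\\\sigma&2\end{smallmatrix}\right]$ with $\sigma\le3/4$. Each block has one eigenvalue in $[2,3]$ and one in $[\sigma^2/3,\sigma^2]$. The smallest $\sigma$ is at most $2^{1-n}a$. All others are at least $a$, because $\|Cz\|\ge\|z\|$ whenever $z_1=0$. ∎

Padding $A$ with a block $2I$ and $S$ with zero columns makes $m$ arbitrarily large.

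Now take $\tau=2^{-n}$ and $\varepsilon=1/(20\sqrt n)$. Then $\ell\le4n$, so Theorem 4 applies. By Theorem 1(b), Algorithm 1 returns a Ritz value within $\mathcal O(2^{-n})$ of $\lambda_1$. Every eigenvalue in the real Schur form is at distance at least $3a^2/4$ from $\lambda_1$, which is of order $1/n$.

The embedding in this example is chosen adversarially. For Gaussian sketches, probabilistic bounds on the nonsymmetric problem are available [15, 18].

## 7 Conclusions

The sketches used by sRR contain enough information to restore symmetry. One Riccati equation and one Lyapunov equation give real Ritz values and nearly orthonormal Ritz vectors, with errors proportional to individual residuals and no inner products of length $m$.

The analysis is in exact arithmetic, and we report no timings. The dense work in Algorithm 1 exceeds that of a real Schur decomposition by a constant factor, so the method is aimed at problems with large $m/n$. The distortion thresholds in Theorems 4 and 6 are not optimized, and they do not cover the very small sketches used in the experiments of [11].

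Two theoretical questions remain open. We do not know whether the factor $\sqrt\ell$ in Theorem 4 is sharp. We also do not know whether accuracy $\mathcal O(\varepsilon)$ can be reached for every embedding in $\mathcal O(sn^2)$ operations.
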